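# Exact Common Information and Exact Channel Synthesis for Infinite-Dimensional Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu recently determined the exact common information and the exact channel synthesis region of a scalar Gaussian pair. We find how far these formulas extend. For a Gaussian pair with finitely or infinitely many canonical correlations $1>\rho_1\ge\rho_2\ge\cdots$, we prove that: 1) the exact common information equals $\sum_i\big[\frac12\log\frac{1+\rho_i}{1-\rho_i}+\frac{\rho_i}{1+\rho_i}\big]$ if $\sum_i\rho_i\log(1/\rho_i)<\infty$, and is infinite otherwise, even when the first series converges; 2) the same condition decides whether the synthesis region is the sum of the scalar regions or is empty; and 3) the $\infty$-Rényi common information is finite under a strictly weaker condition, which we also determine. Thus a Gaussian pair can have arbitrarily small Wyner and $\infty$-Rényi common informations and infinite exact common information. The cause is a second lower bound on the common entropy, which is asymptotically sharp when it diverges and Yu's bound stays bounded. For fixed $\beta>0$, generating $n$ pairs of correlation $\beta/n$ takes $(1-e^{-\beta}+o(1))\log n$ nats, whereas Yu's bound tends to $2\beta$. The converse combines posterior sampling with Talagrand's transport inequality, and the matching code uses a Bernoulli factory.

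**Index Terms.** Gaussian processes, exact common information, exact channel synthesis, transport inequality, Bernoulli factory.

## I. Introduction

### A. Common information

Two terminals observe a common random variable $W$ and use private randomness to produce $X$ and $Y$. Wyner [1] showed that approximating a memoryless source $\pi$ in this way requires the rate $C_{\rm Wyner}(\pi)=\inf_{X-W-Y}I(X,Y;W)$. Kumar, Li, and El Gamal [2] asked for exact generation. They defined the *common entropy* and the *exact common information* by
$$G(\pi)=\inf\{H(W):\ W\text{ discrete},\ X-W-Y,\ P_{XY}=\pi\},\qquad C_{\rm Exact}(\pi)=\lim_{n\to\infty}\tfrac1nG(\pi^{\otimes n}).$$

The *$\infty$-Rényi common information* $C_\infty(\pi)$ of Yu and Tan [3] is a fixed-length counterpart. It is the infimum of the rates $R$ for which there are uniform mixtures $P_n$ of at most $e^{nR}$ product distributions with
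$$D_\infty(P_n\|\pi^{\otimes n}):=\log\operatorname{ess\,sup}\frac{dP_n}{d\pi^{\otimes n}}\to0 .$$
Yu and Tan proved $C_\infty=C_{\rm Exact}$ for finite alphabets, and under regularity conditions for other sources. Yu [4] has since given a single-letter formula for all finite sources. He notes that its converse extends to Polish alphabets, while achievability is known only under additional assumptions.

### B. Distributed channel synthesis

In channel synthesis, a sender observes $X^n$ and shares with a receiver an independent variable $K$, uniform on at most $e^{nR_0}$ values. The sender transmits a discrete message $M$ with $H(M|K)\le nR$, and the receiver produces $Y^n$ from $(M,K)$. The region $\mathcal R_{\rm Exact}(\pi)\subseteq[0,\infty)^2$ is the closure of the set of pairs $(R_0,R)$ for which some code, of some blocklength, gives $P_{X^nY^n}=\pi^{\otimes n}$. The approximate problem was solved by Cuff [5] and by Bennett et al. [6], and the exact tradeoff was studied by Yu and Tan [7].

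### C. The Gaussian setting

Let $\pi_\rho$ be the standard bivariate Gaussian law with correlation $\rho$. We consider
$$\pi=\bigotimes_i\pi_{\rho_i},\qquad 1>\rho_1\ge\rho_2\ge\cdots>0,\tag{1}$$
where the sequence is finite or infinite. A finite sequence is padded with zeros when convenient. Up to local transformations and independent private parts, every pair of countable jointly Gaussian families with finite mutual information has this form [8]. If the mutual information is infinite, so is $G$.

Logarithms are natural. Put
$$s_i=\frac12\log\frac{1+\rho_i}{1-\rho_i},\qquad \tau_i=\frac{\rho_i}{1+\rho_i},\qquad \Gamma=\sum_i(s_i+\tau_i).$$
Then $\tau_i\le\rho_i\le s_i\le\rho_i/(1-\rho_1^2)$ and $C_{\rm Wyner}(\pi)=\sum_is_i$ (see [9]). Also put
$$\psi_i(t)=\log\frac{\sqrt{1-\rho_i^2}}{t}+\frac{\rho_it}{1-\rho_i^2},\qquad t_i(\alpha)=\sqrt{(1-\alpha)(1-\rho_i^2/\alpha)} .$$
Let $\mathcal R(\pi)$ be the set of $(R_0,R)\in[0,\infty)^2$ such that, for some $\alpha_i\in[\rho_i^2,1]$,
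$$R\ge\sum_i\frac12\log\frac1{1-\alpha_i},\qquad R+R_0\ge\sum_i\psi_i(t_i(\alpha_i)).\tag{2}$$

For a single pair, Yu and Tan [3], [7] proved $C_{\rm Exact}\le\Gamma$ and $\mathcal R_{\rm Exact}\supseteq\mathcal R$, and Yu [10] proved both converses. For finitely many pairs, the same formulas follow by adding the tensorization argument of [4], and we do not claim that case as new. The one-shot bound $G(\pi_\rho)\le I(X;Y)+24\log2$ of Li and El Gamal [11] loses a constant per coordinate. None of these results decides whether $\Gamma$ is achievable in infinite dimension.

### D. Main results

Define
$$S_k=\sum_{i\ge k}s_i,\qquad \Lambda=\sum_{k\ge1}\frac{1-e^{-S_k}}{k}.$$
Note that $\Lambda<\infty$ implies $\Gamma<\infty$. Throughout, $c$ denotes a universal constant that may change from line to line. Our first result adds a second lower bound to Yu's.

**Theorem 1.** *Every source (1) satisfies $G(\pi)\ge\Gamma$. If $\Lambda=\infty$, then $G(\pi)=\infty$. Otherwise,*
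$$G(\pi)\ge\Lambda-3\log(2+\Lambda)-\log(1+\Gamma)-7 .$$

The next result limits any further improvement.

**Theorem 2.** *Let $\pi$ be a source (1) with $\Lambda<\infty$.*

1. $G(\pi)\le\Gamma+c\Lambda+c\log(2+\Gamma)$.
2. *For all $\Gamma_0,\epsilon>0$ there is $C=C(\Gamma_0,\epsilon)$ such that $\Gamma\le\Gamma_0$ implies $G(\pi)\le(1+\epsilon)\Lambda+C$.*

Hence $1+G$ is within a universal factor of $1+\Gamma+\Lambda$, in every dimension. Moreover, $G\sim\Gamma$ if $\Gamma\to\infty$ and $\Lambda=o(\Gamma)$, while $G\sim\Lambda$ if $\Lambda\to\infty$ and $\Gamma$ is bounded. Outside these two regimes we do not determine the leading constant.

*Remark 1.* For $n$ pairs of correlation $\beta/n$, with $\beta>0$ fixed, $\Lambda=(1-e^{-\beta})\log n+O(1)$. Therefore
$$G\big(\pi_{\beta/n}^{\otimes n}\big)=(1-e^{-\beta}+o(1))\log n,$$
although the mutual information tends to $0$, $C_{\rm Wyner}\to\beta$, and $\Gamma\to2\beta$. More generally, the blocklength-$n$ bound of [10] on $G(\pi_\rho^{\otimes n})$ is tight to first order when $\rho\gg(\log n)/n$. It is too small by an unbounded factor when $1/n\le\rho\ll(\log n)/n$.

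These one-shot estimates determine the asymptotic rates.

**Theorem 3.** *For every source (1),*
$$C_{\rm Exact}(\pi)=\begin{cases}\Gamma<\infty,&\text{if }\sum_i\rho_i\log(1/\rho_i)<\infty,\\ \infty,&\text{otherwise,}\end{cases}$$
$$C_\infty(\pi)=\begin{cases}\Gamma<\infty,&\text{if }(\log k)\sum_{i\ge k}\rho_i\to0,\\ \infty,&\text{otherwise.}\end{cases}$$

*Remark 2.* Let $j=i+15$ and $0<\delta\le1$. For $\rho_i=\delta/(j\log^2j)$, we have $\Gamma=O(\delta)$ but $C_\infty=C_{\rm Exact}=\infty$. For $\rho_i=\delta/(j\log^2j\,\log\log j)$, we have $C_\infty=\Gamma=O(\delta)$ but $C_{\rm Exact}=\infty$. So the identity $C_\infty=C_{\rm Exact}$ can fail for a Gaussian source.

*Remark 3.* Suppose both terminals observe the same finite-energy Gaussian signal, with covariance eigenvalues $\lambda_i$, in independent unit white noises. Then $\rho_i=\lambda_i/(1+\lambda_i)$, and Wyner's common information is always finite. The exact common information is finite if and only if the covariance operator has finite entropy $\sum_i\lambda_i\log(1/\lambda_i)$.

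The same threshold governs channel synthesis.

**Theorem 4.** *For every source (1), $\mathcal R_{\rm Exact}(\pi)=\mathcal R(\pi)$ if $\sum_i\rho_i\log(1/\rho_i)<\infty$, and $\mathcal R_{\rm Exact}(\pi)=\emptyset$ otherwise.*

## II. Proof of Theorem 1

We first prove the bound $\Gamma$, in a form that also serves Theorems 3 and 4. We then show that any $m$ values of $W$ have limited total probability, and deduce the bound $\Lambda$.

### A. A Multi-letter Bound

Optimal couplings may be singular, so we need the following observation.

**Lemma 1.** *Let $f_j,g_j\ge0$ be locally integrable on $\mathbb R^d$ and let $F$ be continuous. If $\sum_{j=1}^mf_j(x)g_j(y)\le F(x,y)$ almost everywhere, then this inequality holds almost surely under every coupling of two absolutely continuous laws.*

*Proof.* Average over a product of two cubes centered at $x$ and $y$, and let the cubes shrink. The inequality follows whenever $x$ is a Lebesgue point of every $f_j$ and $y$ is a Lebesgue point of every $g_j$. ∎

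**Lemma 2** (Fathi [12]). *If $\mu,\nu$ are laws on $\mathbb R$ with finite variances and finite differential entropies, their antitone coupling has covariance at most $-e^{h(\mu)+h(\nu)}/(2\pi e)$.*

*Proof.* After scaling, Fathi's inequality states that centered laws $\mu',\nu'$ satisfy
$$W_2^2(\mu',\nu')\le2t\big[D(\mu'\|\mathcal N(0,t))+D(\nu'\|\mathcal N(0,t))\big],\qquad t>0.$$
Apply it to the centered $\mu$ and the centered reflection of $\nu$. The second moments cancel, so the covariance is at most $t[\log(2\pi t)-h(\mu)-h(\nu)]$. Minimize over $t$. ∎

Write $\pi_{\le d}=\bigotimes_{i\le d}\pi_{\rho_i}$. The next proof combines the argument of [10] with the opposite-order coupling of [4]. A continuous-time relative of that coupling appears in [13].

**Proposition 1.** *Let $0\le\epsilon\le\log2$. Suppose $X-W-Y$, $H(W)<\infty$, and $P_{XY}\le e^\epsilon\pi_{\le d}^{\otimes n}$. Then*
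$$\frac{H(W)+\epsilon}{n}\ge\sum_{i\le d}\Big[\psi_i\big(e^\epsilon(1-\rho_i)\big)-\sqrt{e^\epsilon-1}\Big].\tag{3}$$
*If $\epsilon=0$, there are also $\alpha_i\in[\rho_i^2,1]$ such that*
$$\frac{I(W;X)}n=\sum_{i\le d}\frac12\log\frac1{1-\alpha_i},\qquad\frac{H(W)}n\ge\sum_{i\le d}\psi_i(t_i(\alpha_i)).\tag{4}$$

*Proof.* Number the scalar pairs $j=1,\dots,nd$, and let $U_j=(W,X_{<j},Y_{>j})$. Then $X_j-U_j-Y_j$, and
$$h(X|W)=\sum_jh(X_j|U_j),\qquad h(Y|W)=\sum_jh(Y_j|U_j).$$
These entropies are finite, because $H(W)<\infty$ and $P_{XY}$ is dominated by a multiple of a Gaussian law.

Let $\xi_j$ be independent uniform variables on $(0,1)$, independent of $W$. For increasing $j$, let $X_j'$ be the $\xi_j$-quantile of $P_{X_j|W,X_{<j}}(\cdot|W,X'_{<j})$. For decreasing $j$, let $Y_j'$ be the $(1-\xi_j)$-quantile of $P_{Y_j|W,Y_{>j}}(\cdot|W,Y'_{>j})$. Then $(W,X')\sim(W,X)$ and $(W,Y')\sim(W,Y)$.

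For each $w$, the densities satisfy $P_W(w)p_{X|w}\,p_{Y|w}\le e^\epsilon\pi_{\le d}^{\otimes n}$. By Lemma 1 we may evaluate this at $(X',Y')$. Taking logarithms and expectations gives
$$H(W)+\epsilon\ge-h(X|W)-h(Y|W)-\mathbb E\log\pi_{\le d}^{\otimes n}(X',Y').\tag{5}$$

The vectors $X'_{<j}$ and $Y'_{>j}$ use disjoint sets of the $\xi$'s, so $(W,X'_{<j},Y'_{>j})$ has the law of $U_j$. Given that it equals $u$, the pair $(X_j',Y_j')$ is the antitone coupling of $P_{X_j|U_j=u}$ and $P_{Y_j|U_j=u}$. By Lemma 2 and Jensen's inequality,
$$\mathbb E[X_j'Y_j']\le\mathbb E[X_jY_j]-\frac{e^{h(X_j|U_j)+h(Y_j|U_j)}}{2\pi e}.\tag{6}$$

Fix $i$, and let $Q$ be an independent uniform choice among the $n$ positions of coordinate $i$. Put $(\bar X,\bar Y,\bar U)=(X_Q,Y_Q,(Q,U_Q))$ and
$$A_i=\frac{e^{2h(\bar X|\bar U)}}{2\pi e},\qquad B_i=\frac{e^{2h(\bar Y|\bar U)}}{2\pi e},\qquad\delta_i=\mathbb E\,\frac{\bar X^2+\bar Y^2-2\rho_i\bar X\bar Y}{2(1-\rho_i^2)}-1 .$$
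Substituting (6) into (5) and using Jensen's inequality again,
$$\frac{H(W)+\epsilon}n\ge\sum_{i\le d}\big[\psi_i(\sqrt{A_iB_i})+\delta_i\big].$$

The quadratic form in $\delta_i$ has mean and variance one under $\pi_{\rho_i}$. Since $P_{\bar X\bar Y}\le e^\epsilon\pi_{\rho_i}$, Cauchy–Schwarz gives $|\delta_i|\le\sqrt{e^\epsilon-1}$. Also, $A_i\le\mathbb E\operatorname{Var}(\bar X|\bar U)$ and $B_i\le\mathbb E\operatorname{Var}(\bar Y|\bar U)$, so conditional independence gives
$$\sqrt{A_iB_i}\le\tfrac12\mathbb E(\bar X-\bar Y)^2\le e^\epsilon(1-\rho_i).$$
As $\psi_i$ decreases on $(0,2(1-\rho_i)]$, this proves (3).

If $\epsilon=0$, put $\alpha_i=1-A_i$. The identity in (4) is then immediate. Moreover,
$$\rho_i^2=\big(\mathbb E\big[\mathbb E[\bar X|\bar U]\,\mathbb E[\bar Y|\bar U]\big]\big)^2\le\alpha_i(1-B_i).$$
Hence $\alpha_i\ge\rho_i^2$ and $\sqrt{A_iB_i}\le t_i(\alpha_i)\le1-\rho_i$, which gives the inequality in (4). ∎

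Since $\psi_i(1-\rho_i)=s_i+\tau_i$, taking $n=1$, $\epsilon=0$, and the supremum over $d$ yields $G(\pi)\ge\Gamma$.

### B. The Mass of Finitely Many Product Terms

From here through Section III, replace $(X_i,Y_i)$ by $(X_i,-Y_i)/\sqrt{1-\rho_i}$. Let $\gamma$ denote the standard Gaussian measure of the relevant dimension. The $i$th pair now has density
$$F_i(x,y)=\exp\Big(-s_i+\frac{\tau_i}2(x-y)^2\Big)\tag{7}$$
with respect to $\gamma\otimes\gamma$.

Let $q_m(\pi)$ be the supremum of the total mass of $\hat\pi$ over all $\hat\pi\le\pi$ that are sums of at most $m$ nonnegative product measures. In an exact code, any $m$ values of $W$ have total probability at most $q_m(\pi)$. By (7), $q_1(\pi)\ge e^{-S_1}$. The next bound shows that this is an equality, and that each further term gains little on weakly correlated coordinates.

**Proposition 2.** *For all integers $m,k\ge1$,*
$$\log q_m(\pi)\le-S_k+4(m-1)\,\tau_k\log\frac e{\tau_k}.$$

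*Proof.* We may assume $\tau_k>0$. Project $\hat\pi$ onto the first $d\ge k$ pairs. Fix the values of the first $k-1$ pairs and divide the density by $\prod_{i<k}F_i$. For almost every choice of values, the result is a sum of $m$ products bounded by $F=\prod_{i=k}^dF_i$. The mass of $\hat\pi$ is the average of the masses of these sums under $\pi_{\le k-1}$.

It therefore suffices to bound $q=\int\hat F\,d(\gamma\otimes\gamma)>0$, where
$$\hat F(x,y)=\sum_{j=1}^mf_j(x)g_j(y)\le F(x,y).$$
We discard any terms of zero mass.

Let $(J,X,Y)$ have density $f_j(x)g_j(y)/q$, and put $D=D(P_{XY}\|\gamma\otimes\gamma)$. This is finite because $\hat F\le F$. Given $(X,Y)$, draw $r$ independent samples from the posterior $P_{J|XY}$, and let $V=(V_1,\dots,V_m)$ be their empirical distribution. Counting types, and bounding relative entropy by the $\chi^2$-divergence, we obtain
$$H(V)\le(m-1)\log(r+1),\qquad\mathbb E\,D(V\|P_{J|XY})\le\frac{m-1}r.\tag{8}$$
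Here $H(V)$ is the entropy of the random vector $V$.

Given $V$, let $(X',Y')$ be an optimal quadratic coupling of $P_{X|V}$ and $P_{Y|V}$. We estimate $\mathbb E\log F(X',Y')$ from both sides.

By Lemma 1 and concavity of the logarithm,
$$\log F(X',Y')\ge\sum_{j:V_j>0}V_j\log\frac{f_j(X')g_j(Y')}{V_j}.$$
The right side is a function of $(V,X')$ plus a function of $(V,Y')$. Both are integrable. Indeed, $\mathbb E[V_j|\log f_j(X)|]$ is a multiple of $\int f_j|\log f_j|\,d\gamma$, which is finite because $f_j\,d\gamma$ is dominated by a multiple of a Gaussian law. The same holds for $g_j$.

The expectation of the right side is thus unchanged when $(X',Y')$ is replaced by $(X,Y)$. Since $f_j(X)g_j(Y)=\hat F(X,Y)P_{J|XY}(j|X,Y)$, we get
$$\mathbb E\log F(X',Y')\ge\log q+D-\mathbb E\,D(V\|P_{J|XY}).\tag{9}$$

For the other side, Talagrand's inequality [14] states that $W_2^2(\mu,\gamma)\le2D(\mu\|\gamma)$. Together with the triangle inequality, it gives
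$$\mathbb E|X'-Y'|^2\le4\big[D(P_X\|\gamma)+I(V;X)+D(P_Y\|\gamma)+I(V;Y)\big]\le4D+8H(V).$$
By (7), and since $\tau_i\le\tau_k<1/2$ for $i\ge k$,
$$\mathbb E\log F(X',Y')\le-\sum_{i=k}^ds_i+D+4\tau_kH(V).\tag{10}$$

Combining (8)–(10),
$$\log q\le-\sum_{i=k}^ds_i+(m-1)\Big(4\tau_k\log(r+1)+\frac1r\Big).$$
Take $r=\lceil1/\tau_k\rceil$, so that $r+1\le2/\tau_k$, and use $1+4\log2\le4$. Letting $d$ increase completes the proof. ∎

### C. Entropy Bound from the Mass Bound

We may assume $\Gamma<\infty$. Let $N$ be a nonnegative integer random variable with $\Pr(N\ge k)=1-e^{-S_k}$ for $k\ge1$. Then $\Lambda=\mathbb E\sum_{k\le N}1/k$, so
$$\mathbb E\log^+N\le\Lambda\le1+\mathbb E\log^+N.\tag{11}$$

Take an exact code, and label the values of $W$ by $1,2,\dots$ in order of decreasing probability. Then $P_W(w)\le1/w$, so $H(W)\ge\mathbb E\log W$. For $t\ge0$, let
$$m=\lfloor e^t\rfloor,\qquad k(t)=\big\lceil(1+\Gamma)e^t(t+2)^3\big\rceil .$$
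Since $k\tau_k\le\Gamma$, we have $\tau_{k(t)}\le e^{-t}(t+2)^{-3}$. The function $x\log(e/x)$ increases on $[0,1]$, so the last term in Proposition 2 is at most $\eta=12/(t+2)^2$. Thus $q_m\le\min\{1,e^{\eta-S_{k(t)}}\}\le e^{-S_{k(t)}}+\eta$, and
$$\Pr(\log W>t)\ge1-q_m\ge\Pr(N\ge k(t))-\frac{12}{(t+2)^2}.$$

The event $N\ge k(t)$ holds whenever $0\le t<\log^+N-3\log(2+\log^+N)-\log(1+\Gamma)$. Integrating over $t$ gives
$$H(W)\ge\mathbb E\big[\log^+N-3\log(2+\log^+N)\big]-\log(1+\Gamma)-6 .$$
If $\Lambda=\infty$, the right side is infinite by (11). Otherwise, (11) and Jensen's inequality give the stated bound. ∎

## III. Proof of Theorem 2

We build a simple exact code and then compress it by sampling. We use three elementary properties.

* **(G1)** Local processing does not increase $G$, and $G(\mu\otimes\mu')\le G(\mu)+G(\mu')$.
* **(G2)** For a countable mixture, $G(\sum_j\lambda_j\mu_j)\le H(\lambda)+\sum_j\lambda_jG(\mu_j)$.
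* **(G3)** If $E$ is a rectangle, that is, a product of an $X$-event and a $Y$-event, then $\mu(E)\,G(\mu(\cdot|E))\le G(\mu)$.

The last holds because conditioning on $E$ preserves $X-W-Y$, and $\mu(E)H(W|E)\le H(W)$.

### A. A Dyadic Code

The following is a variant of the decomposition of Li and El Gamal [11]. Let $\mathcal P_0=\{\mathbb R\}$. For $l\ge1$, let $\mathcal P_l$ consist of the intervals of length $4^{-l}$ that tile $[-2^l,2^l)$, together with one cell for the complement. These partitions are nested, and $|\mathcal P_l|\le e^{3l}$.

Let $F_i^l(x,y)$ be the infimum of $F_i$ over the cell of $\mathcal P_l\times\mathcal P_l$ containing $(x,y)$, and put $F_i^{-1}=0$. Then $F_i^0=e^{-s_i}$ and $F_i^l\uparrow F_i$. For $l\ge1$, (7) gives
$$\log\frac{F_i}{F_i^l}\le\begin{cases}4\tau_i2^{-l}&\text{on }[-2^l,2^l)^2,\\ \tau_i2^{-l}(|x|+|y|)^3&\text{elsewhere.}\end{cases}\tag{12}$$

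Each increment $F_i^l-F_i^{l-1}$ is nonnegative and constant on the cells of level $l$. So we can generate the $i$th pair by drawing a level $L_i$ and a cell $C_i$ of that level, and then sampling from the product measure $(\gamma\otimes\gamma)(\cdot|C_i)$. The rescaled variables have variance $1/(1-\rho_i)\le e^{2s_i}$. Hence
$$\Pr(L_i>l)=\mathbb E_\pi\Big[1-\frac{F_i^l}{F_i}\Big]\le\mathbb E_\pi\log\frac{F_i}{F_i^l}\le c\,\tau_ie^{3s_i}2^{-l},\tag{13}$$
by (12) for $l\ge1$ and by (7) for $l=0$.

Do this independently for all $i$. Since $\Pr(L_i=0)=e^{-s_i}$, almost surely only finitely many levels are nonzero. The last such index, taken to be $0$ if there is none, has the law of $N$ in (11), and we call it $N$. The variable $W=(L_i,C_i)_i$ is therefore discrete. Listing the triples $(i,L_i,C_i)$ with $L_i>0$ gives a prefix-free description of $W$ of length at most
$$c+c\sum_iL_i\sum_{k\le i}\frac1k\quad\text{nats}.\tag{14}$$

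### B. Sampling on Finite Alphabets

Let $\mathcal A,\mathcal B$ be finite, and put $\ell=\log(3|\mathcal A||\mathcal B|)$. The next two lemmas use the sampling idea of Newman [15], applied to nonnegative rank in [16], and the splitting technique of [2], [3].

**Lemma 3.** *Let $B\ge1$ and $0<\eta\le1$. Let $\xi:\mathcal A\times\mathcal B\to[0,B]$ be a random function with $\mathbb E\xi\le1$ pointwise. Some $m\le4B\ell/\eta^2$ realizations of $\xi$ have an average within $\eta$ of $\mathbb E\xi$ at every point.*

*Proof.* Take $m=\lceil3B\ell/\eta^2\rceil$ independent copies. At each point the variance of $\xi$ is at most $B$, so Bernstein's inequality bounds the failure probability by $2e^{-\ell}$. Apply the union bound. ∎

**Lemma 4.** *Let $p=\mathbb E\nu$, where $\nu$ is a random product distribution on $\mathcal A\times\mathcal B$, and let $\Delta=\mathbb ED_\infty(\nu\|p)$. Then $G(p)\le\Delta+c\log(2+\Delta+\ell)$.*

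*Proof.* Let $T=\lceil D_\infty(\nu\|p)\rceil$, $\lambda_b=\Pr(T=b)$, and $\bar b=\lceil(\Delta+1)\ell\rceil$. For each $0\le b<\bar b$ with $\lambda_b>0$, condition on $T=b$ and apply Lemma 3 to $\xi=\lambda_b\nu/p\le e^b$, with $\eta=1/(\ell\bar b)$ and $0/0=0$. This gives uniform mixtures $\hat p_b$ of at most $4e^b\ell^3\bar b^2$ products such that
$$\sum_{b<\bar b}\frac{\lambda_b}{1+1/\ell}\,\hat p_b\le p .$$
By Markov's inequality, the remainder has mass at most $2/\ell$. Decompose it into point masses. By (G2),
$$G(p)\le\log(\bar b+1)+\Delta+1+\log(4\ell^3\bar b^2)+2.\qquad∎$$

### C. The General Upper Bound

**Proposition 3.** *A source (1) with $d<\infty$ coordinates satisfies $G(\pi)\le\Gamma+c\log(2+d+\Gamma)$.*

*Proof.* We first write $\pi$ as a continuous mixture of products with small $D_\infty$. Let $X_i=Z_i+U_i$ and $Y_i=-(Z_i+U_i')$, where $Z_i\sim\mathcal N(0,\rho_i/(1-\rho_i))$ and $U_i,U_i'\sim\mathcal N(0,1)$ are all independent. By (7),
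$$\log\frac{dP_{XY|Z}}{d\pi}=\sum_i\Big[s_i+(1-2\tau_i)Z_i^2+(1-2\tau_i)Z_i(U_i+U_i')-\frac{\tau_i}2(U_i+U_i')^2\Big].$$
Let $J=\lceil\sum_i(1-2\tau_i)Z_iU_i\rceil$, and define $J'$ likewise from $U'$. Then $\nu=P_{XY|Z,J,J'}$ is a product distribution, and
$$D_\infty(\nu\|\pi)\le\sum_i\big[s_i+(1-2\tau_i)Z_i^2\big]+J+J'-\log P(J|Z)-\log P(J'|Z).$$
We have $\mathbb E(1-2\tau_i)Z_i^2=\tau_i$, $\mathbb EJ\le1$, and $\mathbb E|J|\le1+\sqrt\Gamma$. Therefore
$$\mathbb ED_\infty(\nu\|\pi)\le\Gamma+2+2H(J)\le\Gamma+c\log(2+\Gamma).$$

Next, obtain $\tilde\pi$ from $\pi$ by quantizing every coordinate with $\mathcal P_l$ and resampling it from $\gamma$ within its cell. Quantization does not increase $D_\infty$, so Lemma 4 and (G1) give
$$G(\tilde\pi)\le\Gamma+c\log(2+\Gamma+dl).\tag{15}$$

It remains to restore exactness. Let $\pi^j$ have density $\prod_iF_i^j$, let $E=[-2^l,2^l)^{2d}$, and let $\eta=2d\,2^{-l}$. By (12), the restriction $\tilde\pi|_E$ satisfies $e^{-\eta}\tilde\pi|_E\le\pi^l$. Thus every term in
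$$\pi=e^{-\eta}\tilde\pi|_E+\big(\pi^l-e^{-\eta}\tilde\pi|_E\big)+\sum_{j>l}(\pi^j-\pi^{j-1})$$
is nonnegative.

Label the terms after the first by $j=l,l+1,\dots$. By (13) and $\pi(E^c)\le2de^\Gamma2^{-l}$, term $j$ has mass at most $cde^{3\Gamma}2^{-j}$. Its density is constant on the cells of level $j$, so after normalization its common entropy is at most $6dj$.

We can choose $l\le c(1+\Gamma+\log d)$ so that the mass of term $j$ is at most $2^{-j/2}/d$ for all $j\ge l$. Then (G2) and (G3) give $G(\pi)\le G(\tilde\pi)+c$, and (15) completes the proof. ∎

*Proof of Theorem 2, part 1.* Let $d$ be the number of indices $k$ with $S_k>1$. Since $\min(S,1)\le2(1-e^{-S})$, we have $\log(1+d)\le2\Lambda$. By Proposition 3, the first $d$ pairs cost at most $\Gamma+c\Lambda+c\log(2+\Gamma)$.

For $i>d$ we have $s_i\le1$, so (13) gives $\mathbb EL_i\le cs_i$. By (14), the dyadic code for these pairs costs at most
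$$c+c\sum_k\frac{S_{\max(k,d+1)}}k\le c+c\sum_k\frac{\min(S_k,1)}k\le c+c\Lambda .$$
Add the two costs using (G1). ∎

### D. The Sharp Constant

The dyadic code pays for every index with $L_i>0$, whereas $\Lambda$ pays only for the last one. Sampling removes the excess but leaves a remainder, which must also be generated exactly. For this we use a Bernoulli factory, a notion due to Keane and O'Brien [17].

**Lemma 5** (Nacu and Peres [18]; see also Huber [19]). *For every $\delta\in(0,1)$ there is a randomized algorithm that, from independent tosses of a coin of unknown bias $\theta\le(1-\delta)/2$, produces a toss of bias exactly $2\theta$. Its expected number of tosses is bounded in terms of $\delta$ alone.*

**Lemma 6.** *Let $\sigma$ be a product distribution with full support on $\mathcal A\times\mathcal B$. Let $p$ be a mixture of distributions $\sigma(\cdot|E)$ over rectangles with $\sigma(E)\ge1/B$, and suppose $p\ge\sigma/B$. Then, for $0<\epsilon<1/4$,*
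$$G(p)\le(1+c\epsilon)\log\ell+C(B,\epsilon).$$

*Proof.* Apply Lemma 3 to $\xi=\sigma(\cdot|E)/p\le B^2$. This gives a uniform mixture $\hat p\le(1+\epsilon)p$ of at most $4B^2\ell/\epsilon^2$ of the distributions $\sigma(\cdot|E)$. Write
$$p=(1-2\epsilon)\hat p+2\epsilon p'.$$
Then $p'$ is a distribution with $p'\ge p/2\ge\sigma/(2B)$. By (G2), it suffices to prove $G(p')\le c\log\ell+C(B,\epsilon)$.

Consider two players who hold $a\in\mathcal A$ and $b\in\mathcal B$ and have public randomness. They can toss a coin of bias $p(a,b)/(B\sigma(a,b))$ by exchanging two bits. To do so, they draw $E$ publicly, announce whether their inputs lie in its sides, and, if both do, accept with probability $1/(B\sigma(E))$. The same works for $\hat p$. By mixing these coins, they can toss one of bias
$$\theta=\frac12\Big(1-\frac p{B\sigma}\Big)+\frac{1-2\epsilon}2\cdot\frac{\hat p}{B\sigma}=\frac12\Big(1-\frac{2\epsilon p'}{B\sigma}\Big)\le\frac12\Big(1-\frac\epsilon{B^2}\Big).$$
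Apply Lemma 5 and negate the output. The resulting protocol accepts with probability exactly $2\epsilon p'/(B\sigma)$. On every input, the expected number of announced bits is at most $C(B,\epsilon)$.

Now draw the inputs from $\sigma$. Let $\Omega$ be all the public randomness and $\Pi$ the transcript. Given $\Omega$, transcripts are prefix-free, so $H(\Pi|\Omega)\le C(B,\epsilon)$. Given $(\Omega,\Pi)$, the law $\nu$ of the inputs is $\sigma$ conditioned on a rectangle of measure $P(\Pi|\Omega)$, and is therefore a product.

Acceptance is determined by $(\Omega,\Pi)$ and has probability $2\epsilon/B$. Conditioned on acceptance, the inputs have law $p'$. Hence $p'=\mathbb E[\nu\mid\text{accept}]$, and
$$\mathbb E\big[D_\infty(\nu\|p')\mid\text{accept}\big]\le\log(2B)+\frac B{2\epsilon}H(\Pi|\Omega).$$
Lemma 4 now gives the required bound on $G(p')$. ∎

*Proof of Theorem 2, part 2.* We may assume $\epsilon<e^{-\Gamma_0}/4$. Below, $C_0$ depends only on $\Gamma_0$, and $C$ only on $(\Gamma_0,\epsilon)$. Use the dyadic code, put $|L|=\sum_iL_i$, and let $\bar l$ be an integer to be chosen.

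First consider the event $\mathcal E=\{|L|>\bar l\}$, and let $\pi_{\mathcal E}$ be the law of $(X,Y)$ given $\mathcal E$. By (13) and independence,
$$\mathbb E[L_i1_{\mathcal E}]\le\frac{\mathbb E[L_i|L|]}{\bar l}\le\frac{C_0s_i}{\bar l}.$$
Also, $\sum_kS_k/k\le(1+\Gamma_0)\Lambda$, because $S\le(1+S)(1-e^{-S})$. By (14), a sufficiently large $\bar l=\bar l(\Gamma_0,\epsilon)$ gives
$$\Pr(\mathcal E)\,G(\pi_{\mathcal E})\le\epsilon\Lambda+c.\tag{16}$$

For $j\ge1$, let $\lambda_j$ be the probability of $\{|L|\le\bar l,\ 2^{j-1}\le N<2^j\}$. When $\lambda_j>0$, let $\mu_j$ be the law of $(X,Y)$ given this event, and put $p_j=(\mu_j+\epsilon\,\gamma\otimes\gamma)/(1+\epsilon)$. Then
$$\pi=\Big(e^{-S_1}-\epsilon\sum_j\lambda_j\Big)\gamma\otimes\gamma+\sum_j(1+\epsilon)\lambda_jp_j+\Pr(\mathcal E)\,\pi_{\mathcal E},\tag{17}$$
and the first coefficient is nonnegative.

Each $p_j$ is a mixture of conditionings of $\gamma\otimes\gamma$ on rectangles. Such a rectangle restricts at most $\bar l$ pairs, to cells of level at most $\bar l$, so its measure is bounded below in terms of $\bar l$. The density of $p_j$ is at least $\epsilon/2$ and depends only on the $\mathcal P_{\bar l}$-cells of the first $2^j$ pairs. Lemma 6 thus applies to the law of these cells, with $B$ independent of $j$ and $\ell\le2+6\bar l\,2^j$. By (G1),
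$$G(p_j)\le(1+c\epsilon)\,j\log2+C.$$

By (11), $\sum_j\lambda_j(j-1)\log2\le\Lambda$. This also shows that the weights in (17) have entropy at most $\log(1+\Lambda)+c$. Combining these estimates with (16) and (G2),
$$G(\pi)\le(1+c\epsilon)\Lambda+\log(1+\Lambda)+C.$$
Absorbing the logarithm and rescaling $\epsilon$ completes the proof. ∎

## IV. Proof of Theorem 3

### A. Exact Common Information

We first check that
$$\Lambda<\infty\iff\sum_k\frac{S_k}k<\infty\iff\sum_i\rho_i\log i<\infty\iff\sum_i\rho_i\log\frac1{\rho_i}<\infty .$$
Each condition forces $\sum_i\rho_i<\infty$. The first equivalence then holds because $S_k\to0$, and the second follows by exchanging sums. The third follows from $i\rho_i\le\sum_j\rho_j$ and $\rho_i\log(1/\rho_i)\le2\rho_i\log i+i^{-2}$.

If $\Lambda=\infty$, then $G(\pi^{\otimes n})\ge G(\pi)=\infty$ for all $n$, by Theorem 1.

Suppose $\Lambda<\infty$. The source $\pi^{\otimes n}$ has the form (1), with each correlation repeated $n$ times. Its parameters are $n\Gamma$ and
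$$\Lambda_n\le1+\log n+\sum_{k\ge2}\frac{\min(1,nS_k)}{k-1}.$$
By dominated convergence, $\Lambda_n=o(n)$. Theorems 1 and 2 give $G(\pi^{\otimes n})=n\Gamma+o(n)$.

### B. Converse for the $\infty$-Rényi Common Information

Suppose codes of finite rate $R$ achieve $\epsilon_n=D_\infty(P_n\|\pi^{\otimes n})\to0$. Applying (3) to the first $d$ coordinates, for every $d$, shows that $R\ge\Gamma$. In particular, $\Gamma<\infty$.

The measure $e^{-\epsilon_n}P_n\le\pi^{\otimes n}$ has at most $e^{nR}$ product terms. Proposition 2, applied to $\pi^{\otimes n}$ at position $n(k-1)+1$, gives
$$nS_k\le\epsilon_n+4e^{nR}\,\tau_k\log(e/\tau_k).$$
Take $k=k_n=\lceil e^{n(R+1)}\rceil$. Since $\tau_k\le\Gamma/k$, we get $nS_{k_n}\to0$. For $k_n\le k<k_{n+1}$, it follows that $S_k\log k\le S_{k_n}\log k_{n+1}\to0$. This is equivalent to the condition in the theorem.

### C. Achievability for the $\infty$-Rényi Common Information

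Suppose $S_k\log k\to0$, so that $\Gamma<\infty$. Fix $\delta>0$, choose $d$ with $\sum_{i>d}(s_i+\tau_i)\le\delta$, and let $k_n=\lceil e^{n\delta}\rceil$. Split the coordinates of $\pi^{\otimes n}$ into three groups.

* For $i\le d$, repeat a fixed exact block code of rate below $\Gamma+\delta$, which exists by Section IV-A. By the law of large numbers, at most $e^{n(\Gamma+\delta)}$ product terms carry mass $1-o(1)$.
* For $d<i<k_n$, Proposition 3 gives an exact code of entropy at most $cn\delta$ for large $n$. By Markov's inequality, at most $e^{n\sqrt\delta}$ terms carry mass at least $1-c\sqrt\delta$.
* For $i\ge k_n$, one product term carries mass $e^{-nS_{k_n}}=1-o(1)$, by (7).

Take the product of these three measures. Since $\delta$ is arbitrary, for every $R>\Gamma$ there are measures $\hat\pi_n\le\pi^{\otimes n}$ with $m_n\le e^{nR}$ product terms and mass tending to one.

Round their weights down to multiples of $1/(nm_n)$, which loses mass at most $1/n$, and normalize. The result is a uniform mixture of at most $nm_n$ products, with repetitions, whose $D_\infty$ from $\pi^{\otimes n}$ tends to zero. Hence $C_\infty(\pi)\le\Gamma$. ∎

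## V. Proof of Theorem 4

### A. Converse

For an exact synthesis code, let $W=(M,K)$. Then $X^n-W-Y^n$ and
$$n(R+R_0)\ge H(W),\qquad nR\ge H(M|K)\ge I(X^n;W).$$
If $\Lambda=\infty$, Theorem 1 shows that no code with finite rates exists.

Otherwise, (4) shows that (2) holds with the sums restricted to $i\le d$, for every $d$ and some choice of the $\alpha_i$ depending on $d$. The space $\prod_i[\rho_i^2,1]$ is compact, and each summand in (2) is continuous with values in $[0,\infty]$. Passing to a subsequence and applying Fatou's lemma gives (2). The same argument shows that $\mathcal R(\pi)$ is closed. Hence $\mathcal R_{\rm Exact}(\pi)\subseteq\mathcal R(\pi)$.

### B. Achievability

Let $\Lambda<\infty$ and let $(R_0,R)$ satisfy (2). Denote the summands of the two series in (2) by $r_i$ and $v_i$. Since $1-\rho_i^2/\alpha_i\le1-\rho_i^2$, we have $r_i\le v_i$. Choose $\theta\in[0,1]$ with
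$$\theta\sum_i(v_i-r_i)=\min\Big\{R_0,\ \sum_i(v_i-r_i)\Big\}.$$
The point $\big(\theta(v_i-r_i),\ v_i-\theta(v_i-r_i)\big)$ lies in $\mathcal R(\pi_{\rho_i})$, and hence in $\mathcal R_{\rm Exact}(\pi_{\rho_i})$ by the scalar inner bound of [7]. The sum of these points is at most $(R_0,R)$ in each component.

Run the scalar codes for $i\le d$ in parallel, at a common blocklength. For the remaining coordinates, take an exact common information code and let the sender transmit a sample of its common variable given the input. By Theorem 3, this needs no shared randomness and a communication rate arbitrarily close to $\sum_{i>d}(s_i+\tau_i)$. This rate vanishes as $d$ increases, so $(R_0,R)\in\mathcal R_{\rm Exact}(\pi)$. ∎

## References

[1] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[2] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," *Proc. IEEE ISIT*, 2014.

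[3] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, vol. 66, no. 6, 2020.

[4] L. Yu, "Exact common information and exact channel synthesis for correlated discrete sources," arXiv:2609.24120, 2026.

[5] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[6] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, "The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] L. Yu and V. Y. F. Tan, "Exact channel synthesis," *IEEE Trans. Inf. Theory*, vol. 66, no. 5, 2020.

[8] I. M. Gelfand and A. M. Yaglom, "Calculation of the amount of information about a random function contained in another such function," *Amer. Math. Soc. Transl. Ser. 2*, vol. 12, 1959.

[9] E. Sula and M. Gastpar, "On Wyner's common information in the Gaussian case," arXiv:1912.07083, 2019.

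[10] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012, 2026.

[11] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," *IEEE Trans. Inf. Theory*, vol. 63, no. 10, 2017.

[12] M. Fathi, "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," *Electron. Commun. Probab.*, vol. 23, 2018.

[13] T. A. Courtade, M. Fathi, and D. Mikulincer, "Stochastic proof of the sharp symmetrized Talagrand inequality," arXiv:2407.09465, 2024.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[15] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

[16] G. Braun, R. Jain, T. Lee, and S. Pokutta, "Information-theoretic approximations of the nonnegative rank," *Comput. Complexity*, vol. 26, 2017.

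[17] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

[18] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[19] M. Huber, "Nearly optimal Bernoulli factories for linear functions," *Combin. Probab. Comput.*, vol. 25, 2016.
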